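# A short counting proof of the iteration bound for the sub-approximation method in bounded integer fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parametric methods maximize a ratio of two linear functions, with positive denominator, by solving a sequence of linear problems. For $n$ integer variables in $\{0,\dots,M\}$, Park and Berenguer (2020) bound the number of iterations of the sub-approximation method by the larger of $O(n^2\log^2(Mn))$ and an instance-dependent term. We give a short, self-contained proof of the stronger bound $2n\log_2(2Mn)+2$. The method is read with an explicit exit for a degenerate case, without which it need not terminate. The proof shows that the changes in the current solutions are integer vectors with distinct subset sums, and then counts these sums. The same lemma bounds the unmodified Newton method on these problems by $2n\log_2(2Mn)+3$ iterations.

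**Keywords.** fractional programming; sub-approximation method; Newton's method; distinct subset sums

## 1 Introduction

Integer linear fractional programming (ILFP) problems arise when a discrete decision is judged by a ratio, such as utility per unit of cost. A standard approach is to search for the root of a convex piecewise linear function. Every evaluation of this function is an integer program, so the number of iterations of the search matters.

The sub-approximation method keeps an interval around the root and shrinks it by intersecting the supporting lines at its two ends. The main theoretical result of Park and Berenguer (2020, Theorem 3) states that, for $n$ variables bounded by $M$, the method takes

$$O\left(\max\left\{n^2\log^2(Mn),\ n\left(1+\frac{\log (Mn)}{\log(1+1/\beta)}\right)\right\}\right) \tag{1}$$

iterations, where $\beta\in(0,1)$ depends on the instance. Their argument has four parts: a lemma on geometric sequences, proved with polyhedral vertices and Cramer's rule; Radzik's analysis of Newton's method; a comparison of the lower endpoints with Newton iterates; and a separate analysis of the upper endpoints. This paper replaces all four with one counting lemma.

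Our contributions are the following.

• We prove that the sub-approximation method stops within $2n\log_2(2Mn)+2$ iterations on every ILFP problem with variables in $\{0,\dots,M\}$. This implies (1) for every $\beta$. We make explicit an exit for the case in which one solution is optimal at both ends of the interval. Some such rule is necessary (Example 1), and ours shortens no run that terminates without it (Appendix A2).

• The proof needs only the sign of an affine function, a telescoping sum and the pigeonhole principle. It estimates no rate of convergence and treats both endpoints at once.

• For the same problems, the lemma gives $O(n\log(Mn))$ iterations for Newton's method. This by-product is not used in the main proof.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes the algorithms and states the bounds, and Section 5 concludes. The Appendix contains the proofs.

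## 2 Literature review

**Parametric algorithms**

Newton's method for fractional programs is due to Dinkelbach (1967). For binary variables, Radzik (1998) proves a bound of $O(n^2\log^2 n)$ iterations. Wang et al. (2006) improve it to $O(n^2\log n)$, the best coefficient-independent bound for the unmodified method that we know of. Dadush et al. (2023) obtain $O(n\log n)$ with a simpler analysis, but for an algorithm with an added look-ahead step. These analyses establish that some quantity decays geometrically. They then use a lemma of Goemans, reported by Radzik (1998), which limits the length of a geometrically decreasing sequence of signed subset sums.

Intersecting two supporting lines is a classical step in parametric optimization (Eisner and Severance 1976). The only worst-case analysis of the sub-approximation method that we know of is that of Park and Berenguer (2020), who also give the bound $O(n^2\log^2(Mn))$ for Newton's method. Our statement numbers and comments refer to the manuscript version of their paper.

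The second term of (1) comes from their Corollary 1, which extends Goemans' lemma to sequences that decay by a factor $\beta$. The constant in that corollary cannot be independent of $\beta$: the sequence $M,M-1,\dots,1$ has $n=1$, $\beta=1-1/M$ and length $M$. Our proof avoids the corollary and shows that (1) does hold with an absolute constant.

**Distinct subset sums**

Positive numbers have distinct subset sums if each exceeds the sum of all later ones. Bounding the size of a set by counting its distinct subset sums is also classical (Erdős 1956). The closest use of this idea that we know of is by Kane et al. (2017), in the study of comparison queries. They sort bounded integer vectors by one linear function and apply the pigeonhole principle to sums of consecutive differences. We borrow this count. Our addition is that every step of a parametric algorithm outweighs all later steps together, provided that the linear function used to weigh them changes from step to step.

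## 3 Problem formulation

**Definition 1.** *Let $n$ and $M$ be positive integers. A **bounded ILFP problem** asks for*

$$\lambda^*=\max_{x\in S}\frac{f(x)}{g(x)},$$

*where $S\subseteq\{0,\dots,M\}^n$ is nonempty, $f$ and $g$ are linear functions with real coefficients, and $g>0$ on $S$.*

The constraints that describe $S$ play no role. Constant terms in $f$ and $g$ can be absorbed by one extra variable fixed at 1. Asymptotic bounds are understood for $Mn\ge2$. Put

$$\phi_\lambda(x)=f(x)-\lambda g(x),\qquad h(\lambda)=\max_{x\in S}\phi_\lambda(x).$$

We call $\lambda\mapsto\phi_\lambda(x)$ the *line of $x$*. For $x\in S$ it is strictly decreasing, with root $f(x)/g(x)$. Hence $h$ is convex and strictly decreasing, and its root is $\lambda^*$. For each $\lambda$, let $x(\lambda)$ be the maximizer returned by the solver, with ties broken arbitrarily. Its line supports $h$ at $\lambda$.

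The *vector of an interval* $[\rho,\gamma]$, where $\rho<\gamma$, is $d=x(\rho)-x(\gamma)$. Optimality at the two ends gives $\phi_\rho(d)\ge0\ge\phi_\gamma(d)$. Since $\phi_t(d)$ is affine in $t$, we obtain the sign rule

$$\phi_t(d)\ge0\ \text{ for } t\le\rho,\qquad \phi_t(d)\le0\ \text{ for } t\ge\gamma. \tag{2}$$

**Definition 2.** *The interval is **proper** if $\phi_\rho(d)>0>\phi_\gamma(d)$. In that case the lines of $x(\rho)$ and $x(\gamma)$ meet above a single point $u\in(\rho,\gamma)$, the **crossing point**, and $\phi_t(d)$ has the sign of $u-t$.*

If the interval is not proper, then $x(\rho)$ or $x(\gamma)$ is a maximizer at both ends. By convexity, $h$ then coincides with the line of that solution on the whole interval.

## 4 Resolution method

### 4.1 Parametric algorithms

**Newton's method:** Each iteration moves to the root of the current supporting line (Table 1).

| | |
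|---|---|
| **Input:** | A value $\lambda_0$ with $h(\lambda_0)>0$. Repeat the following for $i=0,1,\dots$ |
| **Step 1.** | Let $x_i=x(\lambda_i)$ and $\lambda_{i+1}=f(x_i)/g(x_i)$. |
| **Step 2.** | If $h(\lambda_{i+1})=0$, return $x(\lambda_{i+1})$. |

Table 1: Newton's algorithm.

**Sub-approximation method:** Each iteration moves one end of an interval that contains $\lambda^*$ (Table 2).

| | |
|---|---|
| **Input:** | Values with $h(\rho_0)>0>h(\gamma_0)$ and a tolerance $\delta\ge0$. Repeat the following for $i=0,1,\dots$, with $x_i=x(\rho_i)$ and $y_i=x(\gamma_i)$. |
| **Step 0.** | If $x_i$ or $y_i$ is a maximizer at both $\rho_i$ and $\gamma_i$, return it. |
| **Step 1.** | Find the point $(u_i,v_i)$ where the lines of $x_i$ and $y_i$ meet. If $h(u_i)=0$ or $\lvert h(u_i)\rvert<\delta$, return $x(u_i)$. |
| **Step 2.** | If $v_i>0$, set $[\rho_{i+1},\gamma_{i+1}]=[f(y_i)/g(y_i),\ \gamma_i]$. |
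| **Step 3.** | If $v_i\le0$ and $h(u_i)>0$, set $[\rho_{i+1},\gamma_{i+1}]=[u_i,\gamma_i]$. |
| **Step 4.** | If $v_i\le0$ and $h(u_i)<0$, set $[\rho_{i+1},\gamma_{i+1}]=[\rho_i,u_i]$. |

Table 2: Sub-approximation algorithm.

Steps 1–4 are those of Park and Berenguer (2020). We assign the tie $v_i=0$, which they do not list, to Step 3. Step 2 would give the same update. Step 0 is the exit for intervals that are not proper, and the next example shows why one is needed.

**Example 1.** *Let $S=\{(1,0),(0,1)\}$, $f(z)=2z_1$ and $g(z)=2z_1+z_2$, so that $h(\lambda)=\max\{2-2\lambda,-\lambda\}$. Start from $[0,3]$ with $\delta\le2$. The lines meet at $(2,-2)$, and Step 4 produces $[0,2]$. Suppose that Step 0 is omitted. If $x(2)=(0,1)$, this interval repeats forever. If $x(2)=(1,0)$, the two lines coincide and Step 1 is undefined.*

### 4.2 Worst-case analysis

The analysis rests on one feature of the algorithms: an endpoint that moves goes at least as far as the crossing point.

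**Lemma 1.** *In a bounded ILFP problem, let $I_i=[\rho_i,\gamma_i]$, $i=0,\dots,q$, be proper intervals with crossing points $u_i$. Suppose that for each $i<q$ either*

**(a)** *$\rho_{i+1}\ge u_i$ and $\gamma_{i+1}=\gamma_i$, or*

**(b)** *$\rho_{i+1}=\rho_i$ and $\gamma_{i+1}\le u_i$.*

*Then $2^q\le(qM+1)^n$, and consequently $q\le2n\log_2(2Mn)$.*

*Proof.* See Appendix A1. □

The idea is to evaluate the vectors of the discarded intervals at the endpoint that has just been created. There, the vector just discarded outweighs all later ones together. The $2^q$ subset sums of these vectors are therefore distinct, yet they lie in a box with at most $(qM+1)^n$ integer points.

Newton's method corresponds to keeping the right endpoint at $\lambda^*$.

**Proposition 1.** *On every bounded ILFP problem, the algorithm in Table 1 returns an optimal solution within $2n\log_2(2Mn)+3$ iterations.*

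*Proof.* See Appendix A1. □

In the sub-approximation method, Steps 2 and 3 are moves of type (a), and Step 4 is a move of type (b). This gives the main result.

**Theorem 1.** *On every bounded ILFP problem, the algorithm in Table 2 stops within $2n\log_2(2Mn)+2$ iterations. If $\delta=0$, its output is optimal. If $\delta>0$, its output is optimal or is a solution $x(u_i)$ with $|h(u_i)|<\delta$.*

*Proof.* See Appendix A1. □

This bound is $O(n\log(Mn))$, so it implies (1) whatever the value of $\beta$. The next example shows that its order cannot be improved when $n$ is even, $M\ge n$ and $\delta\le3/4$.

**Example 2.** *Let $n$ be even and suppose that $N=\lfloor \frac n4\log_2(M+1)\rfloor-1\ge1$. Let $f$ and $g$ read the first and the last $n/2$ coordinates, respectively, as integers in base $M+1$. For each $t\in\{0,1,2,4,\dots,2^N\}$ there is a point $z^{(t)}\in\{0,\dots,M\}^n$ with $f(z^{(t)})=t$ and $g(z^{(t)})=t^2+1$. Let $S$ consist of the integer points in their convex hull.*

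*For $\lambda>0$, the value $t-\lambda(t^2+1)$ is largest at the $t$ nearest to $1/(2\lambda)$. Thus $x(2)=z^{(0)}$ and $x(2^{-k})=z^{(2^{k-1})}$ for $1\le k\le N$. Also $x(0)=z^{(2^N)}$. The lines of $z^{(2^k)}$ and $z^{(0)}$ meet at $(2^{-k},-2^{-k})$, and $h(2^{-k})=2^{k-2}-2^{-k}$ is at least $3/4$ for $2\le k\le N$. Started from $[0,2]$ with $\delta\le3/4$, the algorithm therefore visits the crossing points $2^{-N},2^{-N+1},\dots,2^{-1}$ and takes $N$ iterations.*

## 5 Concluding remarks

On bounded ILFP problems, the sub-approximation method (with its degenerate exit) and Newton's method both take $O(n\log(Mn))$ iterations for the same reason: their steps have distinct subset sums. The bound does not depend on the coefficients, the starting values or the way ties are broken. It counts iterations only, and each iteration may still require a hard integer program. Example 2 does not settle whether the factor $\log n$ is necessary when the variables are binary.

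## Appendix

### A1. Proofs

*Proof of Lemma 1.* Let $d_i$ be the vector of $I_i$, and put $e_i=d_i-d_{i+1}$ for $0\le i<q$. Then $e_i$ is the vector of the discarded interval, which is $[\rho_i,\rho_{i+1}]$ in case (a) and $[\gamma_{i+1},\gamma_i]$ in case (b).

Fix $i<q$. Define the linear function $\psi=\phi_{\rho_{i+1}}$ in case (a) and $\psi=-\phi_{\gamma_{i+1}}$ in case (b). We have

$$\psi(d_i)\le0,\qquad \psi(e_j)\ge0\ \ (i<j<q),\qquad \psi(d_q)>0.$$

The first inequality holds because the moving endpoint has reached or passed $u_i$. The others follow from (2), because $I_q$ and all intervals discarded later lie in $I_{i+1}$. The last is strict because $I_q$ is proper. Applying $\psi$ to the identity $d_i=e_i+\sum_{j>i}e_j+d_q$ gives

$$-\psi(e_i)>\sum_{j>i}\psi(e_j)=\sum_{j>i}|\psi(e_j)|. \tag{3}$$

Suppose that $\sum_{j\in A}e_j=\sum_{j\in B}e_j$ for different sets $A,B\subseteq\{0,\dots,q-1\}$. Let $i$ be the smallest index that lies in exactly one of them. Then $e_i=\sum_{j>i}\sigma_je_j$ with $\sigma_j\in\{-1,0,1\}$, which contradicts (3). Hence the $2^q$ subset sums are distinct.

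Each $e_j$ is a difference of two points of $S$, so its entries are integers of absolute value at most $M$. In each coordinate, the largest and smallest subset sums therefore differ by at most $qM$. Thus $2^q\le(qM+1)^n$.

Finally, put $r=q/n$. Since $r+1\le2\cdot2^{r/2}$ for $r\ge0$, we get $2^r\le Mn(r+1)\le2Mn\cdot2^{r/2}$, that is, $r\le2\log_2(2Mn)$. □

*Proof of Proposition 1.* While $\lambda_i<\lambda^*$, we have $\phi_{\lambda_i}(x_i)=h(\lambda_i)>0$, so $\lambda_i<\lambda_{i+1}\le\lambda^*$. Suppose that $\lambda_{q+2}<\lambda^*$ for some $q\ge0$, and let $I_i=[\lambda_i,\lambda^*]$ for $i\le q$.

Each $I_i$ is proper. Otherwise $h$ would be affine on $I_i$, and the supporting line at the interior point $\lambda_{i+1}$ would agree with $h$ on $I_i$. This would give $\lambda_{i+2}=\lambda^*$.

At $\lambda_{i+1}$ the line of $x_i$ is zero and the line of $x(\lambda^*)$ is positive, so $\lambda_{i+1}$ lies beyond the crossing point of $I_i$. All moves are thus of type (a), and Lemma 1 gives $q\le2n\log_2(2Mn)$. Hence $\lambda_k=\lambda^*$ for some $k\le2n\log_2(2Mn)+3$, and the returned solution $x(\lambda^*)$ is optimal. □

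*Proof of Theorem 1.* An iteration that passes Step 0 has a proper interval. We check that every update is of type (a) or (b) and preserves $\rho_i\le\lambda^*<\gamma_i$.

- In Step 2, the line of $y_i$ is decreasing and is positive at $u_i$, so its root $\rho_{i+1}$ exceeds $u_i$. This root is a feasible ratio, so it is at most $\lambda^*$.
- In Step 3, $h(u_i)>0$ gives $\rho_{i+1}=u_i<\lambda^*$.
- In Step 4, $h(u_i)<0$ gives $\gamma_{i+1}=u_i>\lambda^*$.

If the algorithm enters iteration $q+1$, the intervals of iterations $0,\dots,q$ satisfy Lemma 1, so $q\le2n\log_2(2Mn)$. Iterations are numbered from 0, so there are at most $2n\log_2(2Mn)+2$ of them.

A solution returned in Step 0 has a line that agrees with $h$ on an interval containing $\lambda^*$. That line vanishes at $\lambda^*$, so the solution is optimal. In Step 1, either $h(u_i)=0$, in which case $u_i=\lambda^*$ and $x(u_i)$ is optimal, or $|h(u_i)|<\delta$. □

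### A2. The role of Step 0

We verify that Step 0 shortens no run that terminates without it. The runs with and without Step 0 agree until the first interval $[\rho_i,\gamma_i]$ that is not proper. Suppose that the run without Step 0 does not stop in that iteration. There are three cases.

- The two lines coincide. Then Step 1 is undefined.
- They meet only above $\gamma_i$. Then $v_i=h(\gamma_i)<0$, and Step 4 reproduces the same interval forever.
- They meet only above $\rho_i$. Then $h$ equals the line of $y_i$ on the interval, and $v_i=h(\rho_i)>0$. Step 2 moves the left endpoint to the interior point $\lambda^*$, so the two lines coincide in the next iteration.

In none of these cases does the run return a solution. Every run that terminates under Steps 1–4 alone therefore obeys the bound of Theorem 1.
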